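\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}

\title{Phase Locking in the Join the Shortest Orbit Queue\\ with Periodic Retrials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single server retrial system with Poisson arrivals, exponential service times, no waiting room and $N\geq2$ orbits. Every nonempty orbit retries once every $\tau$ time units. We prove that joining the shortest orbit has the smallest capacity of all routing rules, namely that of a single orbit, and that uniform random routing has a strictly larger one. Below capacity, the stationary probability that the shortest orbit holds at least $m$ jobs is of order $m^{-(N-1)}\sigma^{Nm}$, where $\sigma$ is the decay rate for a single orbit. At capacity the system is still stable, and this probability is of order $m^{-(2N-3)}$. Thus neither the stability condition nor the exactly geometric decay known for exponential retrial times extends to general retrial times.
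\end{abstract}

\section{Introduction}
This work concerns the \textit{join the shortest orbit queue} (JSOQ) policy when retrials are triggered by timeouts. Jobs reach a server with no waiting room in a Poisson stream of rate $\lambda$, and have exponential service times of rate $\mu$. A blocked job is stored in the least loaded of $N$ orbits, and only the job at the head of an orbit retries. Dimitriou \cite{dim1} introduced the model with $N=2$ and exponential retrial times of rate $\alpha$. He obtained the stability condition $\rho:=\lambda(\lambda+2\alpha)/(2\alpha\mu)<1$. He also showed that, for a fixed difference of the orbits, the stationary probabilities decay exactly like $\rho^{2m}$ in the length $m$ of the shorter orbit. Both results express the fact that the two orbits act like one orbit that retries twice as fast. We show that this gain is lost entirely when the retrial time is the constant $\tau=1/\alpha$.

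For ordinary parallel queues, joining the shortest queue is stable at every subcritical load, for general interarrival and service times \cite{bramson}, although it need not minimize delay \cite{whitt}. In the Markovian case its tail is exactly geometric \cite{kingman,ksm}. The JSOQ model was extended to unequal exponential retrial rates and dedicated streams in \cite{dim2}; for several orbits without routing, see \cite{any,ams}. The closest work on non-exponential retrials is that of Choi, Park and Pearce \cite{cpp}, who found the ergodicity condition for one orbit; see also \cite{kernane}. The threshold $\lambda_1$ below is the periodic case of their condition. Liang and Kulkarni \cite{lk} showed that a stability condition for a retrial queue with one orbit can fail when exponential assumptions are dropped. That periodic sources can starve one another through their relative phases was observed by Floyd and Jacobson \cite{fj}. We know of no earlier analysis of routing among orbits with non-exponential retrial times.

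\paragraph{Fundamental contribution:} Put $\nu=\lambda+\mu$. For $k\geq1$, let $\lambda_k$ be the unique positive value of $\lambda$ for which
\begin{equation}\label{lamk}
\Big(\frac{\lambda}{\mu}\Big)^{2}=\frac{1-e^{-\nu\tau/k}}{\nu\tau/k}.
\end{equation}
This is the capacity of one orbit with period $\tau/k$, and $\lambda_k$ increases strictly to $\mu$. We call the system stable if the orbits empty in finite mean time. For $N\geq2$ orbits with the common period $\tau$ we prove the following.
\begin{enumerate}
\item[(i)] JSOQ is stable if and only if $\lambda\leq\lambda_1$, whatever $N$ is. This is the worst possible threshold, since every routing rule is stable for $\lambda<\lambda_1$.
\item[(ii)] Uniform random routing is stable on a strictly longer interval. For each $\lambda<\lambda_N$ there is a stable rule that uses a clock and depends on $\lambda$. For $\lambda\geq\lambda_N$ no rule is stable.
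\item[(iii)] Under JSOQ, the stationary tail of the shortest orbit is of exact order $m^{-(N-1)}\sigma^{Nm}$ if $\lambda<\lambda_1$, where $\sigma$ is the decay rate for one orbit. It is of exact order $m^{-(2N-3)}$ if $\lambda=\lambda_1$.
\end{enumerate}
The reason is that an orbit changes its phase only by emptying. If all phases are close, the orbit that retries first takes almost every idle period of the server. Under uniform routing that orbit drains and later restarts with a new phase. JSOQ keeps it supplied with jobs, and so preserves the bad phases.

\paragraph{Application oriented contribution:} In the cooperative networks that motivate \cite{dim1}, the orbits are relays that retransmit blocked packets. In our model, relays with a common timeout add no throughput if their buffers are balanced. The loss factor $\lambda_N/\lambda_1$ tends to $\sqrt N$ as $\mu\tau\to\infty$. Slight jitter in the timeouts still leaves very long congestion periods; see Remark \ref{jitter}.

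Section \ref{sec:model} sets up the model and locates the stability threshold. Section \ref{sec:prel} estimates the effect of new phases and proves (ii). Section \ref{sec:tail} treats the tail and the boundary case, and ends with the main theorem. Numerical values are given in Section \ref{sec:num}.

\section{Model description and stability condition}\label{sec:model}
Let $N\geq2$. An orbit is \textit{activated} when a job enters it while it is empty. An orbit activated at time $t$ makes \textit{attempts} at $t+\tau,t+2\tau,\ldots$ until it is empty again, and its \textit{phase} is $t$ modulo $\tau$. At an attempt, the head job enters service if the server is idle, and otherwise stays in the orbit. The phases of the nonempty orbits are almost surely distinct.

A \textit{routing rule} is any non-anticipating, possibly randomized, choice of orbits for the blocked jobs that starts afresh whenever all orbits are empty. JSOQ picks a shortest orbit, with ties broken at random. \textit{Uniform routing} picks each orbit with probability $1/N$, independently of the past.

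Let $Q_i(t)$ be the length of orbit $i$, let $S=\sum_iQ_i$, and let $(\FF(t))$ be the history of the system. Suppose that a blocked job enters the empty orbits at time $0$. Put
\[
T=\inf\{t:S(t)=0\},\qquad S^*(t)=\max_{0\leq u\leq t}S(u).
\]
The system regenerates at the first blocked arrival after $T$, which follows after a finite mean delay. It is \textit{stable} if $\EE T<\infty$, and \textit{transient} if $\PP(T=\infty)>0$. In the stable case the stationary vector $Q$ satisfies
\begin{equation}\label{cycle}
\PP(Q\in A)\propto\EE\int_0^T1_{\{Q(t)\in A\}}\,dt\qquad\text{for sets $A$ with }0\notin A.
\end{equation}
The letters $c,C$ denote positive constants that depend on $\lambda,\mu,\tau,N$ and may change from line to line. We write $f\asymp g$ if $cg\leq f\leq Cg$.

Let $t_0=0$, let $t_1<t_2<\cdots$ be the attempts up to $T$, and call $g_k=t_k-t_{k-1}$ the $k$th \textit{gap}. Just after each $t_k$ the server is busy, whether or not the attempt succeeded. Moreover, $g_k\leq\tau$, and $g_k$ is known at time $t_{k-1}$, because an orbit activated later makes no attempt before $t_{k-1}+\tau$. Hence, given $\FF(t_{k-1})$, the increment $S(t_k)-S(t_{k-1})$ has the law of $\xi(g_k)$. Here $\xi(g)$ is the number of jobs blocked in $(0,g)$ by an initially busy M/M/1/1 station, minus the indicator that the station is idle at time $g$.

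This station is idle at time $g$ with probability $s(g)=\frac{\mu}{\nu}(1-e^{-\nu g})\leq\mu g$. The mean number of blocked jobs and the mean of $\xi(g)$ are therefore
\[
\ell(g)=\lambda\int_0^g(1-s(u))\,du=\frac{\lambda^2g+\lambda s(g)}{\nu},\qquad d(g)=\ell(g)-s(g)=\frac{\lambda^2g-\mu s(g)}{\nu}.
\]
By \eqref{lamk}, $d(\tau/k)$ has the sign of $\lambda-\lambda_k$. Put $\psi(\theta,g)=\log\EE e^{\theta\xi(g)}$.

\begin{lemma}\label{convex}
Let $f=d$, or $f=\psi(\theta,\cdot)$ for a fixed $\theta>0$. Then $f''>0$, and for $0\leq g\leq\tau$,
\[
-Cg(\tau-g)\leq f(g)-\tfrac{g}{\tau}f(\tau)\leq-cg(\tau-g).
\]
\end{lemma}
\begin{proof}
As $f$ is smooth and $f(0)=0$, it suffices to show that $f''>0$. This is clear for $d$. With $z=e^\theta>1$, the backward equations give
\[
\EE z^{\xi(g)}=(1,0)\,e^{g\mathbf A}\binom{1}{1/z},\qquad \mathbf A=\begin{pmatrix}\lambda(z-1)-\mu&\mu\\ \lambda&-\lambda\end{pmatrix}.
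\]
At $g=0$ this function has value $1$ and derivative $y=\lambda(z-1)-\mu+\mu/z$. Since $\det(y\mathbf I-\mathbf A)=-\mu^2(z-1)/z^2<0$, the number $y$ lies strictly between the eigenvalues of $\mathbf A$. Thus $\EE z^{\xi(g)}$ is a sum of two distinct exponentials in $g$ with positive weights, and its logarithm has a positive second derivative.
\end{proof}

\begin{proposition}\label{bounds}
If $\lambda<\lambda_1$, every routing rule is stable. If $\lambda\geq\lambda_N$, no routing rule is stable.
\end{proposition}
\begin{proof}
An orbit makes at most $t/\tau$ attempts by time $t$, so $t_k\geq k\tau/N$. If $\lambda<\lambda_1$, then $d(g)\leq gd(\tau)/\tau$ and $d(\tau)<0$. Optional stopping gives $\EE T\leq\tau/|d(\tau)|$.

If $\lambda\geq\lambda_N$, then $d(\tau/N)\geq0$, and $d'(\tau/N)\geq0$ by convexity. Suppose that $\EE T<\infty$. The number $n\leq NT/\tau$ of attempts up to $T$ then has finite mean. Optional stopping and convexity give the contradiction
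\[
-1=\EE\sum_{k=1}^{n}d(g_k)\geq\EE\big[n\,d(\tau/N)+d'(\tau/N)(T-n\tau/N)\big]\geq0.\qedhere
\]
\end{proof}

A \textit{full period} is a maximal time interval in which all orbits are nonempty. During it the phases are fixed, so each attempt of orbit $i$ is preceded by the same gap $g^{(i)}$, and $\sum_ig^{(i)}=\tau$. The \textit{spread} $w=\tau-\max_ig^{(i)}$ is the length of the shortest arc of $\mathbb R/\tau\mathbb Z$ that contains all phases.

A full period can be continued for ever by letting the orbits keep their phases and take negative values. This \textit{saturated system} agrees with the real one until an orbit empties. Starting from an attempt, or from the beginning of the full period, divide time into \textit{rounds} of length $\tau$. In the saturated system the increments of $S$ over the rounds are i.i.d. Their mean is $D=\sum_id(g^{(i)})$ and their cumulant function is $\Psi(\theta)=\sum_i\psi(\theta,g^{(i)})$. Since $\tau w\leq\sum_ig^{(i)}(\tau-g^{(i)})\leq2\tau w$, Lemma \ref{convex} gives, for fixed $\theta>0$,
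\begin{equation}\label{spread}
d(\tau)-D\asymp w,\qquad\psi(\theta,\tau)-\Psi(\theta)\asymp w.
\end{equation}

Under JSOQ, an orbit is raised to $q$ only when all orbits hold at least $q-1$ jobs. Hence, in both the real and the saturated system,
\begin{equation}\label{balance}
\max_iQ_i\leq\frac{S^*}{N}+1,\qquad\min_iQ_i\geq\frac{S^*}{N}-(S^*-S)-N.
\end{equation}

\begin{lemma}\label{escape}
In the saturated JSOQ system, suppose that the rounds start with $L$ jobs in each orbit and $S^*=NL$. Consider any law under which the increments of $S$ over the rounds are independent, with means at least $v>0$ and variances at most $V$. If $L\geq L_0(v,V,N)$, then with probability at least $3/4$ we have $\min_iQ_i\geq1+nv/(2N)$ throughout round $n+1$, for all $n\geq0$.
\end{lemma}
\begin{proof}
Let $X_n$ be the value of $S$ after $n$ rounds, and put $\epsilon=v/(6N)$ and $A=4V/\epsilon$. By the H\'ajek--R\'enyi inequality, $|X_n-\EE X_n|\leq A+\epsilon n$ for all $n$, except with probability at most $V\sum_{n\geq1}(A+\epsilon n)^{-2}\leq1/4$. A round contains only $N$ attempts. So on this event, throughout round $n+1$,
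\[
S^*-S\leq2(A+\epsilon n)+2N,\qquad S^*\geq NL+nv-(A+\epsilon n).
\]
Now \eqref{balance} gives $\min_iQ_i\geq L-3A-3N+nv/(2N)$.
\end{proof}

For $0<x\leq\tau/2$, let $\mathcal E(L,x)$ be the event that $N-1$ jobs arrive in $(0,x]$, that $NL-N$ jobs arrive in $(x,\tau]$, and that no service ends in $(0,\tau]$. For fixed $L$,
\begin{equation}\label{start}
\PP(\mathcal E(L,x))\geq cx^{N-1}.
\end{equation}
On this event, at time $\tau$, the JSOQ system has $L$ jobs in each orbit and spread $w\leq x$.

\begin{proposition}\label{transient}
If $\lambda>\lambda_1$, JSOQ is transient. With positive probability no orbit ever empties, and all orbits grow linearly.
\end{proposition}
\begin{proof}
Here $d(\tau)>0$. By \eqref{spread} there is $x>0$ such that $D\geq d(\tau)/2$ whenever $w\leq x$. Apply Lemma \ref{escape} on $\mathcal E(L,x)$ with $L$ large.
\end{proof}

\begin{remark}\label{jitter}
Let $\lambda>\lambda_1$, and let the retrial times be i.i.d.\ with mean $\tau$ and small variance $\epsilon^2$. Then $\EE T\geq c/\epsilon^2$ under JSOQ. To see this, fix a small $x$. By Kolmogorov's inequality, with probability at least $1/2$ the first $c/\epsilon^2$ partial sums of the retrial times of every orbit are within $x$ of their means. Condition on such retrial times, and start as in $\mathcal E(L,x)$, with the first attempt in place of time $\tau$. Over this horizon, any $N$ consecutive gaps consist of $N-1$ gaps of at most $3x$ and one gap within $3x$ of $\tau$. Their total drift is at least $d(\tau)/2$, and the proof of Lemma \ref{escape} applies with these blocks as rounds.
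\end{remark}

Only the case $\lambda=\lambda_1$ remains open for JSOQ. It is settled in Section \ref{sec:tail}.

\section{Preliminary results}\label{sec:prel}
We now show that a few activations reduce the expected backlog by a constant factor. Put $a_0=0$. For $j\geq1$, let $b_j$ be the first time at or after $a_{j-1}$ at which some orbit is empty. Let $a_j$ be the first activation after $b_j$, or $T$ if there is none before $T$. Thus $b_1=0$, and $b_{j+1}=a_j$ unless $a_j$ begins a full period, in which case $b_{j+1}$ is its end. We call $[b_j,b_{j+1}]$ \textit{stage} $j$, and put $\FF_j=\FF(b_j)$ and $Y_j=S(b_j)$. The server is busy at all the times $a_j$ and $b_j$.

Two elementary facts will be used. First, under JSOQ or uniform routing,
\begin{equation}\label{wait}
\EE[a_j-b_j\mid\FF_j]\leq C,
\end{equation}
because each unit of time brings two arrivals and no service completion with probability at least $c$. Second, one of any $N$ consecutive gaps is at least $\tau/N$. So under any rule, from any stopping time with $S\leq y$,
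\begin{equation}\label{absorb}
\text{all orbits empty before the next arrival with probability at least }c(y)>0.
\end{equation}
If $\lambda\leq\lambda_1$, then $S(t_k)$ is a nonnegative supermartingale, and \eqref{absorb} shows that $T<\infty$ almost surely.

Consider a full period under uniform routing with $\lambda<\lambda_N$. The orbit with the largest gap moves as a random walk. As $\ell$ is concave, its mean increment per round is at most $\ell(\tau/N)-s(\tau/N)=d(\tau/N)<0$. Wald's identity and \eqref{wait} then give, for uniform routing,
\begin{equation}\label{unif}
\EE[b_{j+1}-b_j\mid\FF_j]\leq CY_j,\qquad\EE[Y_{j+1}\mid\FF_j]\leq CY_j.
\end{equation}

\begin{lemma}\label{rephase}
Consider JSOQ with $\lambda\leq\lambda_1$, or uniform routing with $\lambda<\lambda_N$. Let $G_j$ be the sum of $g_k(\tau-g_k)$ over the gaps that begin in $(b_j,b_{j+N-1}]$. Then $\EE[G_j\mid\FF_j]\geq cY_j-C$, with constants that are locally uniform in $\lambda$.
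\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\begin{lemma}\label{foster}
Let $(Z_j)$ be an adapted sequence in $\{0\}\cup[c,\infty)$ that is absorbed at $0$. Suppose that, given the past, $Z_{j+1}$ has mean at most $(1-c)Z_j+C$, and equals $0$ with probability at least $c(y)>0$ when $Z_j\leq y$. Then, for some $\gamma<1$ and all $j,l$, the conditional mean of $Z_{j+l}$ given the past at step $j$ is at most $C\gamma^lZ_j$.
\end{lemma}
\begin{proof}
Fix $y$ such that $C\leq cy/2$, and put $V_j=Z_j+A1_{\{Z_j>0\}}$. If $Z_j>y$, the conditional mean of $V_{j+1}$ is at most $\frac{(1-c/2)y+A}{y+A}V_j$. If $0<Z_j\leq y$, it is at most $y+C+A(1-c(y))$, which is at most $(1-c(y)/2)V_j$ for large $A$. Finally, $V_j\asymp Z_j$.
\end{proof}

For $u<T$, write $u^+$ for the first attempt after $u$, and put $T^+=T$.

\begin{lemma}\label{contract}
There is $\epsilon>0$ with the following property. Under JSOQ with $\lambda\leq\lambda_1$, and under uniform routing with $\lambda_1\leq\lambda\leq\lambda_1+\epsilon$, there is $\gamma<1$ such that $\EE[Y_{j+l}\mid\FF_j]\leq C\gamma^lY_j$ for all $j,l$.
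\end{lemma}
\begin{proof}
Put $Z_j=\EE[S(b_j^+)\mid\FF_j]=Y_j+d(b_j^+-b_j)$. Since $-\mu/\nu\leq d\leq\lambda\tau$ on $[0,\tau]$, we have $Z_j\asymp Y_j$. Apply optional stopping and Fatou's lemma to $S(t_k)$ between $b_j^+$ and $b_{j+N-1}^+$. By Lemma \ref{convex},
\[
\EE[Z_{j+N-1}\mid\FF_j]\leq Z_j-c\,\EE[G_j\mid\FF_j]+C\max\{d(\tau),0\}\,Y_j.
\]
The last term is absent if $\lambda\leq\lambda_1$, and comes from \eqref{unif} otherwise. The constants are uniform for $\lambda$ near $\lambda_1$, and $d(\tau)\to0$ as $\lambda\to\lambda_1$. So for small $\epsilon$, Lemma \ref{rephase} bounds the right side by $(1-c)Z_j+C$.

By \eqref{absorb}, Lemma \ref{foster} applies along steps of length $N-1$. The intermediate indices are covered by $\EE[Y_{j+1}\mid\FF_j]\leq CY_j$. This is \eqref{unif} for uniform routing, and follows from the supermartingale property of $(Z_j)$ for JSOQ.
\end{proof}

\begin{theorem}\label{other}
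Let $N\geq2$.
\begin{enumerate}
\item[(i)] There is $\epsilon>0$ such that uniform routing is stable for all $\lambda\leq\lambda_1+\epsilon$.
\item[(ii)] A stable routing rule, possibly depending on $\lambda$, exists if and only if $\lambda<\lambda_N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $\lambda<\lambda_1$, use Proposition \ref{bounds}. Otherwise \eqref{unif} and Lemma \ref{contract} give $\EE T\leq C\sum_j\EE Y_j<\infty$.

(ii) By Proposition \ref{bounds}, we only need a stable rule when $\lambda_{k-1}\leq\lambda<\lambda_k$ with $2\leq k\leq N$. It will use only $k$ orbits, so we may take $k=N$. Give orbit $i$ the window $(i-1)\tau/N+[0,\epsilon]$ modulo $\tau$, with $\epsilon$ small. Outside full periods, a job blocked in the window of an empty orbit joins that orbit, and any other blocked job joins a nonempty orbit. At the start of a full period, mark a longest orbit. During the period, route uniformly among the $N-1$ unmarked orbits.

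If all gaps equal $\tau/N$, then $D=Nd(\tau/N)<0$. Also, $\lambda\geq\lambda_{N-1}$ gives $\lambda^2\tau\geq(N-1)\mu s(\tau/(N-1))$, and therefore $N\ell(\tau/N)>(N-1)s(\tau/N)$. So for small $\epsilon$, in every full period $D\leq-c$ and each unmarked orbit has drift at least $c$.

With probability at least $c$, no unmarked orbit ever empties in the saturated system. Indeed, the first round may bring each of them a large fixed number of jobs, after which the H\'ajek--R\'enyi inequality applies. Let $Z_j$ be the total at the start of the $j$th full period, or $0$ if there is none. The marked orbit cannot empty in fewer than $Z_j/N$ rounds. Hence the period lasts at least $cZ_j$ rounds on average, and at most $CZ_j$ because $D\leq-c$.

The time from its end to the next full period, or to $T$, has bounded mean. This is because an interval of length $3\tau$ has, with probability at least $c$, no service completion and a blocked arrival in every window. By Wald's identity, the conditional mean of $Z_{j+1}$ is thus at most $(1-c)Z_j+C$. Now \eqref{absorb} and Lemma \ref{foster} give $\EE T\leq C+C\sum_j\EE Z_j<\infty$.
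\end{proof}

\section{The stationary tail}\label{sec:tail}
In this section the rule is JSOQ and $\lambda\leq\lambda_1$. For $\lambda<\lambda_1$, let $\theta_0$ be the positive root of $\psi(\theta,\tau)=0$. It exists because $\psi(\cdot,\tau)$ is finite and convex, has slope $d(\tau)<0$ at $0$, and tends to infinity. The number $\sigma=e^{-\theta_0}$ is the Cram\'er--Lundberg decay rate for one orbit. For $\lambda=\lambda_1$, put $\theta_0=0$.

Let $M=S^*(T)$, and let $H_k$ be the first time before $T$ at which $S=k$, with $H_k=\infty$ if there is none. We estimate the tail of $M$ and then apply \eqref{cycle}.

\subsection{Step 1: The rise during one full period}
\begin{lemma}\label{rise}
From a stopping time in a full period of spread $w$, the conditional probability that $S$ rises by $y$ before the period ends is at most $Ce^{-(\theta_0+cw)y}$.
\end{lemma}
\begin{proof}
If $\lambda<\lambda_1$, then $\Psi(\theta_0)\leq-cw$ by \eqref{spread}, and $\Psi'$ is bounded near $\theta_0$. If $\lambda=\lambda_1$, then $\Psi(\theta)\leq-cw\theta+C\theta^2$ for $0\leq\theta\leq1$. In both cases $\Psi(\theta)\leq0$ at $\theta=\theta_0+cw$, for a smaller $c$. So $e^{\theta S}$, observed at the next attempt and then once per round, is a supermartingale in the saturated system. Up to the next attempt, $S$ rises by at most a Poisson$(\lambda\tau)$ variable, and $S$ never exceeds its next observed value by more than $N$. The maximal inequality completes the proof.
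\end{proof}

At $\lambda=\lambda_1$ and for small $w$, the total has almost no drift, but the full period ends once $S$ falls by about $S^*/N$ from its maximum. The next lemma is a discrete analogue of the classical formula for a diffusion stopped in this way \cite{leh}.

\begin{lemma}\label{ladder}
Let $\lambda=\lambda_1$, and let $w$ denote the spread of the current full period.
\begin{enumerate}
\item[(i)] There is $k_0$ such that, for $h\geq k\geq k_0$ and given the past at $H_k<\infty$, the total reaches $h$ before any orbit empties with probability $(k/h)^Ne^{O(1+wh)}$.
\item[(ii)] From a stopping time in a full period at which $S^*<k\leq h$, the total reaches $h$ in that period with conditional probability at most $C(k/h)^Ne^{-cw(h-k)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{balance}, $H_k$ lies in a full period when $k$ is large. Call the orbit with the largest gap the leader, and let $F$ count the departures from the other orbits after $H_k$. In the saturated system, let $X$ be either $S-k$ or $S+F-k$. We first estimate the probability $P$ that $X$ hits $y$ before $-z$, for integers $y,z\geq1$.

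The increment $\Delta$ of $X$ over a round satisfies $|\EE\Delta|\leq Cw$, by \eqref{spread} and $s(g)\leq\mu g$. Each of the events $\{\Delta\geq1\}$ and $\{\Delta\leq-1\}$ has probability at least $c$. Hence
\[
\EE e^{\pm\beta\Delta}\geq1-C\beta w+c\beta^2\geq1
\]
when $\beta$ is a suitable constant multiple of $w$. So $e^{\pm\beta X}$, observed at $H_k^+$ and then once per round, are submartingales. From any stopping time to the next observation, $X$ changes by at least $-N$ and by at most a Poisson$(\lambda\tau)$ variable. This alters the means of $e^{\pm\beta X}$ by factors $e^{O(\beta)}$. Since $X$ has jumps $\pm1$, optional stopping gives $Pe^{\pm\beta y}+(1-P)e^{\mp\beta z}\geq e^{-C\beta}$, that is,
\[
\frac{e^{\beta(z-C)}-1}{e^{\beta(z+y)}-1}\leq P\leq\frac{1-e^{-\beta(z+C)}}{1-e^{-\beta(z+y)}}.
\]
As $(e^u-1)/u$ increases and $(1-e^{-u})/u$ decreases, we obtain
\begin{equation}\label{ruin}
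\frac{z-C}{z+y}\,e^{-Cwy}\leq P\leq\frac{z+C}{z+y}\,e^{Cwy}.
\end{equation}

Let $y\leq3\sqrt k$, and consider the event that $S$ reaches $k+y$ before any orbit empties. By \eqref{balance}, it occurs if $S-k$ hits $y$ before $-z$, where $z=\lfloor k/N\rfloor-y-N-1$. Conversely, the leader holds at most $k/N+1$ jobs at $H_k$. So the event forces $S+F-k$ to hit $y$ before $-z$, where now $z=\lceil k/N\rceil+1$. By \eqref{ruin}, its probability is
\[
\big(1-Ny/k+O(1/k)\big)e^{O(wy)}=\Big(\frac{k}{k+y}\Big)^Ne^{O(1/k+wy)}.
\]
Pass from $k$ to $h$ through the perfect squares between them, and multiply these estimates. The errors $O(1/k)$ have a bounded sum, which proves (i).

(ii) We may assume that $k\geq k_0$. Put $k'=\min\{h,\max\{k,\lceil1/w\rceil\}\}$. By (i), the level $k'$ is reached with probability at most $C(k/k')^N$. If $k'<h$, then $wk'\geq1$, and Lemma \ref{rise} bounds the probability of going on to $h$ by
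\[
Ce^{-cw(h-k')}\leq C(k'/h)^Ne^{-cw(h-k')/2}.
\]
Since $w(k'-k)\leq C$, the claim follows.
\end{proof}

\subsection{Step 2: The cost of nearly equal phases}
Let $w_j$ be the spread of the full period that begins at $a_j$, with $w_j=\infty$ if there is none. Let $e_j$ be the distance in $\mathbb R/\tau\mathbb Z$ from $a_j$ to the nearest phase of an orbit that is nonempty at $b_j$, with $e_j=\infty$ if $a_j=T$.

The times within $x$ of these phases form a periodic set of measure at most $2Nx$ per period. By \eqref{wait}, the mean number of arrivals in this set during $(b_j,a_j]$ is at most $Cx$. Hence
\begin{equation}\label{close}
\PP(e_j\leq x\mid\FF_j)\leq Cx.
\end{equation}
If $w_j\leq x$, the $N$ current phases are all within $x$ of the oldest among them. Thus
\begin{equation}\label{many}
w_j\leq x\ \Longrightarrow\ e_j\leq x,\text{ and }e_i\leq x\text{ for at least $N-2$ indices $i<j$}.
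\end{equation}
Under JSOQ, the first job blocked after $b_j$ activates an orbit. Therefore $S\leq Y_j+1$ on $[b_j,a_j]$.

We also need an exponential estimate. Let $\lambda<\lambda_1$, $0<\theta\leq\theta_0$ and $\eta=-\psi(\theta,\tau)/\tau\geq0$. By Lemma \ref{convex}, $e^{\theta S(t_k)+\eta t_k}$ is a supermartingale. For stopping times $u\leq v\leq T$, stop it at $u^+$ and $v^+$. We have $S(v)\leq S(v^+)+1$, and $S(u^+)-S(u)$ is at most a Poisson$(\lambda\tau)$ variable. Therefore
\begin{equation}\label{expo}
\EE[e^{\theta S(v)+\eta v}\mid\FF(u)]\leq Ce^{\theta S(u)+\eta u}.
\end{equation}

\begin{proposition}\label{cost}
Put $f(k)=e^{\theta_0(1-1/N)k}$ if $\lambda<\lambda_1$, and $f(k)=k^N$ if $\lambda=\lambda_1$. Then for all $x>0$,
\[
\sum_{j\geq1}\EE[f(S^*(b_j));\,w_j\leq x]\leq Cx^{N-1}.
\]
\end{proposition}
\begin{proof}
For a set $I$ of $N-2$ positive integers, let $B_I=\{e_i\leq x\text{ for all }i\in I\}$. No constant below depends on $I$ or $x$.

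Since $S(t_k)$ is a supermartingale, $\EE[Y_{i+1}\mid\FF(a_i)]\leq CY_i$. So \eqref{close} gives $\EE[Y_{i+1};e_i\leq x\mid\FF_i]\leq CxY_i$. Using this at the indices in $I$, and Lemma \ref{contract} between them, we get
\begin{equation}\label{stages}
\PP(B_I,\,b_j<T)\leq\EE[Y_j;B_I]\leq Cx^{N-2}\gamma^j\qquad\text{if }I\subset\{1,\ldots,j-1\}.
\end{equation}
We claim that, for some $q>1$,
\begin{equation}\label{moment}
\EE[f(M)^q;B_I]\leq Cx^{N-2}.
\end{equation}
Assume this for the moment. By \eqref{close}, \eqref{many}, \eqref{stages} and H\"older's inequality, the $j$th term of the series is at most
\[
Cx\sum_{I\subset\{1,\ldots,j-1\}}\EE[f(M);B_I,\,b_j<T]\leq Cx^{N-1}j^{N-2}\gamma^{j(1-1/q)}.
\]
These bounds are summable, so it remains to prove \eqref{moment}.

\textit{The case $\lambda<\lambda_1$.} Put $U_j=e^{\theta_0S(b_j\wedge H_k)}$. By \eqref{expo} and \eqref{close},
\[
\EE[U_{j+l}\mid\FF_j]\leq CU_j\quad(l\geq0),\qquad\EE[U_{j+1};e_j\leq x\mid\FF_j]\leq CxU_j.
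\]
Hence $\EE[U_j;B_I]\leq Cx^{N-2}$ for all large $j$. Letting $j\to\infty$ gives $\PP(B_I,M\geq k)\leq Cx^{N-2}\sigma^k$, which implies \eqref{moment}.

\textit{The case $\lambda=\lambda_1$.} It suffices to show that, for large $k$,
\begin{equation}\label{goal}
\PP(B_I,M\geq k)\leq Cx^{N-2}k^{-N-1/2}.
\end{equation}
Put
\[
J=\lceil\log^2k\rceil,\qquad y=k^{-1}\log^5k,\qquad K=k^{1/(8N)},\qquad p=N-\tfrac18.
\]
Note that $e_i<\infty$ implies $b_{i+1}<T$. So if $I$ has an element larger than $J$, then \eqref{stages} gives \eqref{goal} at once. Otherwise \eqref{stages} allows us to restrict to the event $b_{J+1}=T$.

Let $R_j$ be the maximum of $S-Y_j$ over stage $j$. By Lemma \ref{rise}, for $v\geq2$,
\begin{equation}\label{Rj}
\PP(R_j\geq v\mid\FF(a_j))\leq Ce^{-cw_jv},\qquad\PP(R_j\geq v\mid\FF_j)\leq C/v.
\end{equation}
The second bound follows from the first, from $w_j\geq e_j$ and from \eqref{close}.

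Suppose first that $w_j>y$ for all $j\leq J$. If $M\geq k$, then $R_j\geq(k-1)/J$ for some $j\leq J$. By successive conditioning with \eqref{close} and \eqref{Rj}, this case contributes at most $CJx^{N-2}e^{-c\log^3k}$ to \eqref{goal}.

In the remaining case, \eqref{many} gives an index $i\leq J$ outside $I$ with $e_i\leq y$. Put $U_j=\max\{S^*(b_j),K\}$ and $r_j=U_{j+1}/U_j$. By Lemma \ref{ladder}(ii), $\PP(r_j\geq u\mid\FF(a_j))\leq Cu^{-N}$. So $r_j$ has bounded conditional moments of every order below $N$. Also $r_j\leq1+R_j/K$. Split according to whether $R_j\geq\sqrt K$, and use \eqref{Rj} and H\"older's inequality. This gives the first of the bounds
\[
\EE[r_j^p\mid\FF_j]\leq1+CK^{-c},\qquad\EE[r_j^p;e_j\leq u\mid\FF_j]\leq Cu\quad(u>0),
\]
and \eqref{close} gives the second. As $(1+CK^{-c})^J\leq C$ and $U_1=K$, this case contributes at most
\[
k^{-p}\sum_{i\leq J,\ i\notin I}\EE[U_{J+1}^p;B_I,\,e_i\leq y]\leq CJx^{N-2}yK^pk^{-p}\leq Cx^{N-2}k^{-N-3/4}\log^7k.
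\]
This proves \eqref{goal}.
\end{proof}

\subsection{Step 3: Matching bounds}
\paragraph{Step 3a) The maximum of a cycle:} Put $\phi(h)=\sigma^h$ if $\lambda<\lambda_1$, and $\phi(h)=h^{-N}$ if $\lambda=\lambda_1$. Let $h$ be large. By \eqref{balance}, a finite $H_h$ lies strictly inside a full period. At the start $a_j$ of a full period, some orbit holds one job. So \eqref{balance} gives
\[
S(a_j)\leq(1-1/N)S^*(a_j)+N+1.
\]
In particular, if $a_j<H_h$, the total must still rise by at least $h/N-N-1$. On $\{a_j<H_h\}$ we therefore have
\[
\PP(H_h\leq b_{j+1}\mid\FF(a_j))\leq C\phi(h)f(S^*(b_j))e^{-cw_jh}.
\]
This follows from Lemma \ref{rise} if $\lambda<\lambda_1$ or $S^*(b_j)\geq h/2$, and from Lemma \ref{ladder}(ii) otherwise. Sum over $j$ and use Proposition \ref{cost} to get
\begin{equation}\label{max}
\PP(M\geq h)\leq C\phi(h)\int_0^\infty he^{-chx}x^{N-1}dx\leq Ch^{-(N-1)}\phi(h).
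\end{equation}

\paragraph{Step 3b) Upper bounds:} Let $T_n=\int_0^T1_{\{S(t)\geq n\}}dt$. If $\lambda<\lambda_1$, apply \eqref{expo} with $\theta=\theta_0/2$, $u=H_n$ and $v=(H_n+t)\wedge T$. Given the past at $H_n<\infty$, the probability that $S(v)\geq n$ is at most $Ce^{-\eta t}$, with $\eta>0$. Hence
\begin{equation}\label{up1}
\EE T_n\leq C\,\PP(M\geq n)\leq Cn^{-(N-1)}\sigma^n.
\end{equation}

If $\lambda=\lambda_1$, let $V(u)=4hu-u^2$ for $u\leq2h$, and $V(u)=4h^2$ for $u>2h$. This function is concave and nondecreasing, and $V(u-1)=V(u)-V'(u)-1$ for $u\leq2h$. For $g\leq\tau$ we have $d(g)\leq0$ and $\PP(\xi(g)=-1)\geq cg$. So the conditional mean of $V(S(t_k))-V(S(t_{k-1}))$ is at most $-cg_k1_{\{S(t_{k-1})\leq2h\}}$. Since $S$ does not decrease between attempts, the conditional mean time spent in $[h,2h]$ between $H_h$ and $T$ is at most $Ch^2$. By \eqref{max},
\begin{equation}\label{up2}
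\EE T_n\leq C\sum_{h=n,2n,4n,\ldots}h^2\,h^{-(2N-1)}\leq Cn^{-(2N-3)}.
\end{equation}
As $T_1=T$, the system is stable at $\lambda=\lambda_1$.

\paragraph{Step 3c) Lower bounds:} Let $m$ be large, and condition on $\mathcal E(L,1/m)$, with $L$ a large constant. By \eqref{start} this costs a factor $cm^{-(N-1)}$, and it ensures that $w\leq1/m$.

Let $\lambda<\lambda_1$. In the saturated system, tilt the law of each round by $e^{\theta_0\Delta-\Psi(\theta_0)}$, where $\Delta$ is the increment of $S$. The tilted increments are i.i.d.\ with bounded variance. Their mean $\Psi'(\theta_0)$ tends to $\partial_\theta\psi(\theta_0,\tau)>0$ as $w\to0$, so Lemma \ref{escape} applies.

Let $n$ be the first round at whose end $S\geq Nm+2N^2$. At that time $S^*-S\leq N$, and so $\min_iQ_i\geq m$ by \eqref{balance}. By Lorden's inequality \cite{lorden}, a random walk with step $\Delta$ of positive mean overshoots any level by at most $\EE\Delta^2/\EE\Delta$ on average. Hence, with tilted probability at least $1/2$, no orbit empties in the first $n$ rounds, $n\leq Cm$, and $S\leq Nm+C$ at the end of round $n$. By \eqref{spread}, $\Psi(\theta_0)\geq-C/m$, so the original probability of this event is at least $c\sigma^{Nm}$.

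On this event every orbit holds between $m$ and $m+C'$ jobs, for a fixed integer $C'$, and the server is busy. With probability at least $c$, further arrivals bring all orbits to exactly $m+C'$ before the service ends. They then stay there for a mean time of at least $1/\nu$. Renaming $m+C'$ as $m$, we conclude from \eqref{cycle} that
\[
\PP(Q_1=\cdots=Q_N=m)\geq cm^{-(N-1)}\sigma^{Nm}.
\]

Let $\lambda=\lambda_1$, and take $NL\geq k_0$. With probability at least $c$, one more job arrives before the service ends. By Lemma \ref{ladder}(i), the total then reaches $4Nm$ in the same full period with probability at least $cm^{-N}$. The increments over the rounds have mean $O(1/m)$ and bounded variance. By Kolmogorov's inequality, with probability at least $1/2$ the saturated total then stays within $m$ of $4Nm$ for $cm^2$ rounds. During this time \eqref{balance} gives $\min_iQ_i\geq2m-N\geq m$, so the real system agrees with the saturated one. Thus
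\[
\PP(\min_iQ_i\geq m)\geq cm^{-(N-1)}m^{-N}m^2=cm^{-(2N-3)}.
\]

All these stationary probabilities are positive, so the lower bounds extend to every $m\geq1$. Also, $\min_iQ_i\geq m$ implies $S\geq Nm$. Together with Propositions \ref{bounds} and \ref{transient} and the bounds \eqref{up1} and \eqref{up2}, this proves our main result.

\begin{theorem}\label{main}
Consider JSOQ with Poisson arrivals, exponential service times and $N\geq2$ orbits with the common retrial period $\tau$. The system is stable if $\lambda\leq\lambda_1$, that is, if
\[
\lambda^2(\lambda+\mu)\tau\leq\mu^2\big(1-e^{-(\lambda+\mu)\tau}\big),
\]
and it is transient otherwise. In equilibrium, for $m\geq1$,
\[
\PP\Big(\min_iQ_i\geq m\Big)\asymp\PP\Big(\sum_iQ_i\geq Nm\Big)\asymp
\begin{cases}
m^{-(N-1)}\sigma^{Nm},&\lambda<\lambda_1,\\[2pt]
m^{-(2N-3)},&\lambda=\lambda_1.
\end{cases}
\]
For $\lambda<\lambda_1$, the probability $\PP(Q_1=\cdots=Q_N=m)$ is also of order $m^{-(N-1)}\sigma^{Nm}$.
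\end{theorem}

In particular, at $\lambda=\lambda_1$ the stationary mean backlog is infinite for two orbits and finite for three or more. We have not determined the asymptotic constants in Theorem \ref{main}, nor the exact capacity of uniform routing.

\section{Numerical example}\label{sec:num}
We take $\mu=10$ and $\tau=1/3$, which corresponds to the retrial rate $\alpha=3$ used in \cite{dim1}. Table \ref{tab} lists the thresholds obtained from \eqref{lamk}.

\begin{table}[h]
\centering
\caption{Stability thresholds for $\lambda$ with periodic retrials, $\mu=10$ and $\tau=1/3$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
&$N=2$&$N=3$&$N=10$\\ \hline
JSOQ ($\lambda_1$)&$4.53$&$4.53$&$4.53$\\ \hline
Best routing ($\lambda_N$)&$5.92$&$6.74$&$8.63$\\ \hline
\end{tabular}
\end{table}

With two orbits and exponential retrials, the condition $\rho<1$ allows $\lambda$ up to about $5.31$. At $\lambda=5$ we have $\rho=11/12$, yet the periodic JSOQ system is transient. At $\lambda=4$ both systems are stable, and the decay rate of the shortest orbit rises from $\rho^2\approx0.44$ to $\sigma^2\approx0.65$.

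A range of arrival rates with $\rho<1$ and a transient periodic system exists for all $\mu$ and $\tau$. Indeed, $\rho<1$ is equivalent to $(\lambda/\mu)^2<2/(2+\nu\tau)$, and $(1-e^{-u})/u<2/(2+u)$ for all $u>0$.

\appendix
\section{Proof of Lemma \ref{rephase}}\label{app}
We first show that an orbit with a very small gap is unlikely to end a full period.

\begin{lemma}\label{slow}
Under JSOQ or uniform routing there is $\delta\in(0,\tau/2]$, continuous in $\lambda$, with the following property. Given the past at the start of a full period, the probability that the period ends with the emptying of an orbit whose gap is at most $\delta$ does not exceed $1/2$.
\end{lemma}
\begin{proof}
Put
\[
\kappa=\frac{e^{-\mu\tau}(1-e^{-\lambda\tau})}{2N^2},\qquad\beta(u)=\frac{e^{-\lambda\tau}(1-e^{-\mu u})}{2}.
\]
Define $\delta_N=\tau/N$ and $\delta_l=\min\{\delta_{l+1}/2,\ \kappa\beta(\delta_{l+1})/(8N\mu)\}$ for $l=N-1,\ldots,0$. Let $\delta=\delta_0$.

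Some gap is at least $\tau/N$, so one of the $N$ intervals $(\delta_l,\delta_{l+1})$ contains no gap. Fix such an $l$. Call an orbit slow if its gap is at most $\delta_l$, and fast otherwise. There is at least one fast orbit. Write $\beta=\beta(\delta_{l+1})$. In each round, a given slow orbit succeeds with probability at most $\mu\delta_l\leq\beta\kappa/(8N)$.

Let the period end in round $n^*\leq\infty$. For $n<n^*$, use the orbit lengths after $n$ rounds to define
\[
U_n=\max_{i\text{ fast}}\beta^{Q_i},\qquad V_n=\sum_{i\text{ slow}}\beta^{Q_i}.
\]
For $n\geq n^*$, put $U_n=1$ and $V_n=0$. Write $\EE_n$ for expectation given the first $n$ rounds, and let $n<n^*$.

With probability at least $2\beta$, the next round has no arrival and a given shortest fast orbit succeeds. In that case $U_{n+1}\geq U_n/\beta$. Hence $\EE_nU_{n+1}\geq2U_n$. Since $U_n\leq1$ always, it follows that $\EE\sum_{n<n^*}U_n\leq1$.

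Successes of slow orbits add at most $\kappa V_n/2$ to $\EE_nV_{n+1}$. If $V_n>NU_n$, then every shortest orbit is slow. With probability at least $2N\kappa$, the next round has no service completion and has a first arrival that joins a shortest orbit. This lowers $V_n$ by at least $V_n/(2N)$. Therefore, in all cases,
\[
\EE_nV_{n+1}\leq(1-\kappa/2)V_n+\kappa NU_n.
\]
Summing over $n$ gives $\EE\sum_nV_n\leq4N/\kappa$.

A slow orbit can end the period in round $n+1$ only if it starts that round with one job and succeeds. The number of slow orbits with one job is at most $V_n/\beta$, so this has conditional probability at most $\kappa V_n/(8N)$. The total probability is at most $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rephase}]
Assume that $b_j<T$. Mark a longest orbit at time $b_j$, and let $q\geq Y_j/N$ be its length. It remains nonempty up to time $t^*=b_j+(q-1)\tau$. Let $W$ be the set of times that follow its present phase, modulo $\tau$, by an amount in $[\delta/2,\delta]$. Call stage $i$ good if both of the following hold.
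\begin{enumerate}
\item[(a)] We have $a_i\in W$ and $a_i\leq b_i+\tau$, and no service ends in $(b_i,a_i]$.
\item[(b)] If $a_i$ begins a full period, that period is not ended by an orbit whose gap is at most $\delta$.
\end{enumerate}
Given the past at $b_i<T$, condition (a) has probability at least $c$. By Lemma \ref{slow}, condition (b) then has probability at least $1/2$. A good stage ends before $T$. So stages $j,\ldots,j+N-2$ are all good with probability at least $c$. We work on this event.

During these stages an orbit can empty only at the end of a full period. Up to time $t^*$, an orbit activated in $W$ has gap at most $\delta$ in every full period. By (b), none of the orbits activated at $a_j,\ldots,a_{j+N-2}$ empties again up to time $\min\{t^*,b_{j+N-1}\}$. If $b_{j+N-1}\leq t^*$, these $N-1$ orbits are therefore distinct and unmarked, and all $N$ orbits are nonempty at $b_{j+N-1}$. This contradicts the definition of $b_{j+N-1}$. Hence $b_{j+N-1}>t^*$.

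The interval $[b_j+\tau,t^*]$ contains at least $q-3$ complete intervals between consecutive attempts of the marked orbit. In each of them, the orbit activated at $a_j$ makes an attempt at an offset in $[\delta/2,\delta]$. All gaps in such an interval are thus at most $\tau-\delta/2$, and together they contribute at least $\tau\delta/2$ to $G_j$. It follows that $\EE[G_j\mid\FF_j]\geq c(Y_j/N-3)$. All the constants used are continuous in $\lambda$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ams} K. Avrachenkov, E. Morozov, B. Steyaert: Sufficient stability conditions for multi-class constant retrial rate systems. Queueing Syst. \textbf{82}, 149--171 (2016).
\bibitem{any} K. Avrachenkov, P. Nain, U. Yechiali: A retrial system with two input streams and two orbit queues. Queueing Syst. \textbf{77}, 1--31 (2014).
\bibitem{bramson} M. Bramson: Stability of join the shortest queue networks. Ann. Appl. Probab. \textbf{21}, 1568--1625 (2011).
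\bibitem{cpp} B.D. Choi, K.K. Park, C.E.M. Pearce: An M/M/1 retrial queue with control policy and general retrial times. Queueing Syst. \textbf{14}, 275--292 (1993).
\bibitem{dim1} I. Dimitriou: Analysis of the symmetric join the shortest orbit queue. arXiv:2005.02683 (2020).
\bibitem{dim2} I. Dimitriou: The generalized join the shortest orbit queue system: stability, exact tail asymptotics and stationary approximations. arXiv:2104.08037 (2021).
\bibitem{fj} S. Floyd, V. Jacobson: On traffic phase effects in packet-switched gateways. Internetworking: Research and Experience \textbf{3}, 115--156 (1992).
\bibitem{kernane} T. Kernane: Conditions for stability and instability of retrial queueing systems with general retrial times. arXiv:0802.1812 (2008).
\bibitem{kingman} J.F.C. Kingman: Two similar queues in parallel. Ann. Math. Statist. \textbf{32}, 1314--1323 (1961).
\bibitem{ksm} M. Kobayashi, Y. Sakuma, M. Miyazawa: Join the shortest queue among $k$ parallel queues: tail asymptotics of its stationary distribution. arXiv:1212.0397 (2012).
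\bibitem{leh} J.P. Lehoczky: Formulas for stopped diffusion processes with stopping times based on the maximum. Ann. Probab. \textbf{5}, 601--607 (1977).
\bibitem{lk} H.M. Liang, V.G. Kulkarni: Stability condition for a single-server retrial queue. Adv. Appl. Probab. \textbf{25}, 690--701 (1993).
\bibitem{lorden} G. Lorden: On excess over the boundary. Ann. Math. Statist. \textbf{41}, 520--527 (1970).
\bibitem{whitt} W. Whitt: Deciding which queue to join: some counterexamples. Oper. Res. \textbf{34}, 55--62 (1986).
\end{thebibliography}
\end{document}
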